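\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Sharp thresholds for group-invariant moments\\ under tilted tomographic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f\in L^1(\R^n)$ be rotated by an unknown Haar-uniform rotation, and suppose that each rotated copy is projected to $m<n$ dimensions from several views with known relative orientations. For one view, Balanov, Bendory and Edidin showed that the $d$-th moment of the data determines the $d$-th invariant moment of $f$ when $d\le m$. We find how far tilting can extend this guarantee for all integrable objects. The largest order attainable with finitely many views is exactly $2m-1$ if $n\ge 2m-1$, and $\lfloor\binom n2/(n-m)\rfloor$ otherwise. For $n\ge2m-1$, reaching order $2m-1$ takes exactly $\lceil\log_2 (2m)\rceil$ views, and every finite set of views admits two objects with identically distributed data but different moments of order $2m$. For $n=3$ and $m=2$, a finite set of views determines the third moment of every integrable object if and only if the pairwise angles of some three viewing axes, repetitions allowed, add up to at least $180^\circ$. For a single-axis tilt series, this means that no missing wedge exceeds $90^\circ$. Our counterexamples are Schwartz probability densities; they are not compactly supported.
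\end{abstract}

\section{Introduction}

In many tomographic experiments the orientation of a specimen is unknown, but the specimen can be tilted by a known amount and imaged again. For an object $f:\R^n\to\R$, one observation is then a tuple of functions on $\R^m$,
\begin{align}
    Y_a=P(T_aR\cdot f)+\text{noise},\qquad a=1,\dots,k. \label{eq:model}
\end{align}
Here $P$ is the tomographic projection, $T_1,\dots,T_k\in\SO(n)$ are fixed and known, and the unknown Haar-uniform rotation $R$ is shared by the $k$ views. We call $(T_1,\dots,T_k)$ a \emph{design}. For $(n,m)=(3,2)$, this is an idealized model of single-particle cryo-EM when $k=1$, of tilt-pair experiments when $k=2$~\cite{radermacher,leschziner}, and of cryo-electron tomography when $k$ is large.

Identifiability is best understood without projection, where the data are copies of $R\cdot f$ and their moments are the invariant moments of $f$~\cite{bandeira,edidin,spherical}. To use that theory in tomography, one would like to recover these \emph{full} moments from moments of the images. Kam~\cite{kam} did so for the second moment in cryo-EM. Balanov, Bendory and Edidin~\cite[Theorem~3.1]{source} proved that a single view suffices for every integrable object and every order $d\le m$. Their proof rotates $d$ frequencies into one Fourier slice, so it stops short of the third moment in three dimensions. Later work recovers \emph{generic} volumes in a finite shell model, up to rotation and reflection, from three single-view moments~\cite{provable}. Autocorrelations of tilted micrographs are used in~\cite{lan}. We know of no earlier result for the model~\eqref{eq:model} that goes beyond $d\le m$ for all objects.

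This work determines how far that range can be extended by tilting. Say that a design \emph{lifts order $d$} if the joint $d$-th moment of its views determines the full $d$-th moment for all $f\in L^1(\R^n)$. We prove three results.

\begin{enumerate}
\item The largest order lifted by any finite design is
\begin{align}
    \tau(n,m)=
    \begin{cases}
        2m-1, & n\ge 2m-1,\\[2pt]
        \left\lfloor \binom n2/(n-m)\right\rfloor, & m<n\le 2m-1.
    \end{cases}\label{eq:tau}
\end{align}
The full moment of the next order is not determined by any prescribed number of joint moments. If $n\ge2m-1$, it is not even determined by the law of the data (Theorem~\ref{thm:threshold}).

\item Let $n\ge 2m-1$. An explicit design with $k$ views lifts order $\lfloor(2-2^{1-k})m\rfloor$, so each new view halves the distance to $2m$, up to rounding. It reaches order $2m-1$ with $\lceil\log_2(2m)\rceil$ views, and no design does so with fewer. It is also optimal for $k=2$ (Theorem~\ref{thm:views}).

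\item For $(n,m)=(3,2)$, we classify all designs that lift order three (Theorem~\ref{thm:3d}). In particular, a tilt pair does so exactly when it is orthogonal, and a single-axis series needs a tilt range of at least $\pm45^\circ$. No finite design lifts order four.
\end{enumerate}
The negative statements concern guarantees for all objects in $L^1$, the class used in~\cite{source}, and they already hold for Schwartz densities. For compactly supported objects they yield instability rather than non-uniqueness; see Remark~\ref{rem:compact}.

The geometric question behind these results is whether every $d$-tuple of frequencies can be rotated into a fixed union of $m$-dimensional slices. For example, any seven vectors can be rotated into
\begin{align*}
    \spn\{e_1,e_3,e_5,e_7\}\ \cup\ \spn\{e_2,e_3,e_6,e_7\}\ \cup\ \spn\{e_4,e_5,e_6,e_7\},
\end{align*}
with one, two and four vectors in the respective slices. Counting dimensions, as in the classical counterexamples to Knaster's problem (see~\cite{bukh}), explains the ceiling~\eqref{eq:tau}. That count does not see the number of views. For this we use nearly collinear tuples, which force the slices to have large intersections and thereby waste degrees of freedom. Finally, moments are nonlinear in $f$, so an unobserved entry could still be a function of the observed ones. We rule this out by constructing explicit pairs of objects.

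\section{Preliminaries}

\paragraph{Notation.}
Throughout, $1\le m<n$, objects are real-valued, and $[d]=\{1,\dots,d\}$. We write $(R\cdot f)(x)=f(R^{-1}x)$ and $\widehat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$. Expectations are over Haar-uniform $R\in\SO(n)$. A tuple of $d$ vectors is identified with the $n\times d$ matrix $X$ having them as columns, and $\Gamma(X)=X^\top X$ is its Gram matrix. For $d\le n$, the map $\Gamma$ is a submersion into the symmetric matrices at every $X$ of rank $d$. In that case the preimage under $\Gamma$ of a Lebesgue null set is null.

\subsection{Observation model with tilted views}

The operator $P$ integrates out the last $n-m$ coordinates. As in~\cite{source}, we drop the noise from~\eqref{eq:model}. Independent Gaussian noise of known covariance can be removed from population moments, and it cannot separate two noiseless models with the same law.

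Let $\iota(\eta)=(\eta,0)$ embed $\R^m$ in $\R^n$. The Fourier slice theorem~\cite[Theorem~2.1]{source} states that, for $f\in L^1(\R^n)$,
\begin{align}
    \widehat{Y_a}(\eta)=\widehat f\big(R^{-1}T_a^{-1}\iota(\eta)\big).\label{eq:slice}
\end{align}
Thus the data are equivalent to the restriction of $\widehat f(R^{-1}\,\cdot\,)$ to
\begin{align*}
    \Sigma=E_1\cup\dots\cup E_k,\qquad E_a=T_a^{-1}\iota(\R^m).
\end{align*}
Any $k$ subspaces of dimension $m$ arise in this way, so we specify a design by its slices $E_a$. It is a \emph{coordinate design} if every slice is spanned by a subset of one common orthonormal basis.

\subsection{Joint moment tensors and covered tuples}

\begin{definition}[Full and joint moments]
The \emph{full $d$-th moment} of $f$ is
\begin{align*}
    M_f^{(d)}(\omega_1,\dots,\omega_d)=\E\prod_{j=1}^d\widehat f(R^{-1}\omega_j),\qquad \omega_j\in\R^n.
\end{align*}
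The \emph{joint $d$-th moment} $M^{(d)}_{f,\Sigma}$ is its restriction to $\Sigma^d$. By~\eqref{eq:slice}, this is the collection of all $\E\prod_j\widehat{Y_{a_j}}(\eta_j)$. The design \emph{lifts order $d$} if $M^{(d)}_{f,\Sigma}=M^{(d)}_{g,\Sigma}$ implies $M^{(d)}_f=M^{(d)}_g$ for all $f,g\in L^1(\R^n)$.
\end{definition}

Call a tuple $\omega=(\omega_1,\dots,\omega_d)$ \emph{covered} if $Q\omega\in\Sigma^d$ for some $Q\in\SO(n)$. Haar invariance then gives
\begin{align}
    M_f^{(d)}(\omega)=M^{(d)}_{f,\Sigma}(Q\omega).\label{eq:lookup}
\end{align}
Hence a design that covers every $d$-tuple lifts all orders up to $d$. For $k=1$, this is the argument of~\cite{source}.

The set $\cC_d$ of covered tuples is closed, and it is invariant under multiplying individual vectors by real scalars. For a partition $\bJ=(J_1,\dots,J_k)$ of $[d]$, with empty parts allowed, put
\begin{align*}
    V_\bJ=\{(x_1,\dots,x_d):x_j\in E_a\text{ whenever }j\in J_a\}.
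\end{align*}
This is a vector space of dimension $dm$, and $\cC_d=\bigcup_\bJ\SO(n)V_\bJ$.

\subsection{Prescribing zeros by a rotation}

Our designs rely on the following variant of the QR decomposition. It is known from the identification of structural vector autoregressions~\cite{rwz}.

\begin{lem}\label{lem:zeros}
Let $S_1,\dots,S_n\subset[d]$ satisfy $|S_i|\le n-i$. For all $\omega_1,\dots,\omega_d\in\R^n$ there is $Q\in\SO(n)$ such that $(Q\omega_j)_i=0$ whenever $j\in S_i$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
For $i=1,\dots,n$, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to all $\omega_j$ with $j\in S_i$. This imposes at most $n-1$ linear conditions. Take the $u_i$ as the rows of $Q$, changing one sign if necessary.
\end{proof}

\subsection{Objects with equal joint moments}

\begin{definition}[Twins]
Let $2\le d\le D\le\infty$, with $d$ finite. Two Schwartz probability densities $f_+,f_-$ are \emph{$(d,D)$-twins} for a design if their joint moments agree at every order $q\le D$, while their full moments differ at every order $q\ge d$.
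\end{definition}

If $D=\infty$, twins give the same law of $(Y_1,\dots,Y_k)$. Indeed, the variables $\widehat f_\pm(R^{-1}\xi)$, $\xi\in\Sigma$, are bounded, and conjugation replaces $\xi$ by $-\xi$. Their finite-dimensional distributions are therefore determined by the joint moments.

We build twins from a \emph{$(d,D)$-pattern}. This is a finite subgroup $H\subset\SO(n)$ together with functions $w_1,\dots,w_d:H\to\R$ such that:
\begin{enumerate}
\item[(P1)] $\sum_{h\in H}w_1(h)\cdots w_d(h)\ne0$.
\item[(P2)] $\sum_{h\in H}\prod_{i=1}^q w_{j_i}(hh_i)=0$ for all $h_1,\dots,h_q\in H$, whenever $q\le D$ and the list $j_1,\dots,j_q$ contains $d$ an odd number of times and omits some element of $[d]$.
\item[(P3)] If $-I\in H$, then $w_j(-h)=-w_j(h)$ for all $j$ and $h$.
\end{enumerate}
The examples below adapt three familiar devices: parity constructions as in~\cite{cfi}, families of cosets that fail a Helly property as in~\cite{domokos}, and frequencies with few short additive relations as in multi-reference alignment~\cite{mra}.

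\begin{lem}\label{lem:patterns}
Let $d\ge2$. There is a $(d,D)$-pattern in each of the following cases:
\begin{enumerate}
\item[(a)] $d\le n$ and $D=\infty$, with $H$ consisting of diagonal matrices;
\item[(b)] $n\ge3$ is odd, $d=n+1$ and $D=\infty$;
\item[(c)] $d\le D<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
(a) Let $H$ consist of the matrices $\operatorname{diag}(s_1,\dots,s_d,1,\dots,1)$ with $s_j=\pm1$ and $\prod_js_j=1$, and let $w_j=s_j$. Properties (P1) and (P3) are immediate. If the list omits $j$, flipping $s_j$ and $s_d$ in $h$ negates the summand in (P2), so the sum is zero.

(b) Let a permutation $h$ of $[d]$ act on the sum-zero hyperplane of $\R^d$ by permuting coordinates and multiplying by $\operatorname{sgn}h$. The determinant is $(\operatorname{sgn}h)^{n+1}=1$. A permutation acting as $\pm I$ is central, hence trivial. So the symmetric group embeds as a subgroup $H\subset\SO(n)$ with $-I\notin H$. For $j<d$, let $w_j$ be the indicator of the subgroup preserving $[j]$, and let $w_d=\operatorname{sgn}$. The sum in (P1) is $1$. If the list omits $j$, left multiplication by the transposition $(j\ \ j+1)$ negates $w_d$ and preserves every $w_i$ with $i\ne j,d$. This gives (P2).

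(c) Put $\kappa_j=(D+1)^j$ for $j<d$ and $\kappa_d=-\sum_{j<d}\kappa_j$. Take an odd $N>D|\kappa_d|$, realize $H=\mathbb Z/N\mathbb Z$ by rotations of a plane, and let $w_j(h)=\cos(2\pi\kappa_jh/N)$. Expand a product of at most $D$ shifted cosines into exponentials. A term survives summation over $h$ only if its frequency $\sum_jc_j\kappa_j$ vanishes modulo $N$, where $\sum_j|c_j|\le D$. By the choice of $N$, this means $\sum_{j<d}(c_j-c_d)(D+1)^j=0$. Since $|c_j-c_d|\le D$, all $c_j$ are equal. In (P2), $c_d$ is odd and some $c_j$ is zero, so no term survives. The sum in (P1) is $2^{1-d}N$. Finally, $-I\notin H$ because $N$ is odd.
\end{proof}

\begin{lem}[Construction of twins]\label{lem:twins}
Fix a design and a $(d,D)$-pattern. Suppose there is a tuple $\omega$ such that
\begin{align}
    (h_1\omega_1,\dots,h_d\omega_d)\notin\cC_d\qquad\text{for all }h_1,\dots,h_d\in H.\label{eq:hidden}
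\end{align}
Then the design has $(d,D)$-twins, which are not related by any orthogonal transformation.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
Write $\widetilde H=H\cup(-H)$. Condition~\eqref{eq:hidden} is open. After a perturbation, we may therefore assume that the norms $|\omega_j|$ are distinct and nonzero, and that
\begin{align}
    \langle\omega_i,\gamma\omega_j\rangle\ne\langle\omega_i,\omega_j\rangle
    \qquad\text{for }i\ne j,\ \gamma\in\widetilde H\setminus\{I\}.\label{eq:generic}
\end{align}
Let $\varphi$ be a radial Schwartz probability density whose Fourier transform is nonnegative and supported in the ball of a small radius $\delta$. For instance, normalize the square of the inverse Fourier transform of a nonnegative radial bump. Let $\operatorname{cs}=\cos$ if $-I\notin H$, and $\operatorname{cs}=\sin$ otherwise. Define
\begin{align*}
    p_j(x)=\sum_{h\in H}w_j(h)\operatorname{cs}\langle h\omega_j,x\rangle,
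    \qquad
    f_\pm=\varphi\,\big(1+\varepsilon(p_1+\dots+p_{d-1}\pm p_d)\big).
\end{align*}
The Fourier transform of $\varphi p_j$ is
\begin{align}
    \psi_j(\xi)=\sum_{\gamma\in\widetilde H}v_j(\gamma)\,\widehat\varphi(\xi-\gamma\omega_j),\label{eq:psi}
\end{align}
where $v_j(\pm h)=w_j(h)/2$ in the cosine case, and $v_j=-iw_j$ in the sine case by (P3). For small $\delta$ and $\varepsilon>0$ we have $\widehat f_\pm(0)=1$ and $f_\pm\ge0$. So $f_\pm$ are Schwartz probability densities.

\emph{The joint moments agree.} Expand the difference of the two joint moments at an order at most $D$. Factors $\widehat\varphi(R^{-1}\xi)$ do not depend on $R$. The difference is thus a linear combination of terms
\begin{align}
    \E\prod_{i=1}^q\psi_{j_i}(R^{-1}\xi_i),\qquad \xi_i\in\Sigma,\quad q\le D,\label{eq:term}
\end{align}
in which the index $d$ occurs an odd number of times.

Suppose that every index occurs. If the integrand were nonzero for some $R$, then a covered $d$-tuple would lie, vector by vector, within $\delta$ of a tuple $(\pm h_1\omega_1,\dots,\pm h_d\omega_d)$. These finitely many tuples lie outside the closed set $\cC_d$, so this is impossible for small $\delta$.

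Suppose instead that some index is omitted. With $\phi_{j,h'}$ denoting the Fourier transform of $\varphi\operatorname{cs}\langle h'\omega_j,\cdot\rangle$, we have
\begin{align*}
    \psi_j(h\xi)=\sum_{h'\in H}w_j(hh')\,\phi_{j,h'}(\xi),\qquad h\in H.
\end{align*}
Replacing $R^{-1}$ by $hR^{-1}$ does not change~\eqref{eq:term}. Averaging over $h\in H$ gives zero by (P2).

\emph{The full moments differ.} For small $\delta$, the only one of $\widehat\varphi,\psi_1,\dots,\psi_d$ that can be nonzero on the sphere of radius $|\omega_j|$ is $\psi_j$. Hence
\begin{align*}
    M^{(d)}_{f_\pm}(\omega)=\pm\varepsilon^d\,\E\prod_{j=1}^d\psi_j(R^{-1}\omega_j).
\end{align*}
Insert~\eqref{eq:psi}. A term indexed by $(\gamma_1,\dots,\gamma_d)$ vanishes unless the Gram matrix of $(\gamma_j\omega_j)_j$ is within $O(\delta)$ of $\Gamma(\omega)$. For small $\delta$, condition~\eqref{eq:generic} then forces all $\gamma_j$ to be equal. The expectation is therefore
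\begin{align*}
    \sum_{\gamma\in\widetilde H}c_\gamma\prod_{j=1}^dv_j(\gamma),
    \qquad c_\gamma=\E\prod_{j=1}^d\widehat\varphi(\gamma^{-1}R^{-1}\omega_j-\omega_j).
\end{align*}
The number $c_\gamma\ge0$ depends only on $\det\gamma$, and $c_I>0$. So the expectation equals the sum in (P1) multiplied by $2^{-d}(c_I+c_{-I})$ in the cosine case, and by $(-i)^dc_I$ in the sine case. It is nonzero, and the full $d$-th moments differ. Appending zero frequencies shows that all higher moments differ too.

The same computation applies with $R$ uniform on $\mathrm O(n)$, where all $c_\gamma$ are equal and positive. Thus $f_+$ and $f_-$ lie in different $\mathrm O(n)$-orbits.
\end{proof}

\section{Main results}

We first allow any finite number of views, and then ask how many are needed. After that we treat three dimensions completely and describe the recovery algorithm.

\subsection{The threshold for arbitrarily many views}

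\begin{thm}[Largest liftable order]\label{thm:threshold}
Let $\tau=\tau(n,m)$ be given by~\eqref{eq:tau}.
\begin{enumerate}
\item Some coordinate design with at most $\tau$ views covers every $\tau$-tuple, and hence lifts every order $d\le\tau$.
\item Every design has $(\tau+1,D)$-twins for every finite $D>\tau$. In particular, it lifts no order above $\tau$.
\item If $n\ge2m-1$, then every design has $(2m,\infty)$-twins.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For part (1), the case $m=1$ is trivial. Suppose first that $n\le2m-1$, so that $\tau\ge n$. Cut an initial segment of the periodic sequence $1,\dots,\tau,1,\dots,\tau,\dots$ into consecutive blocks $S_1,\dots,S_n$ of lengths $n-1,n-2,\dots,0$. No block repeats an index. Since $\binom n2\ge\tau(n-m)$, each $j\in[\tau]$ belongs to $S_i$ for at least $n-m$ values of $i$. Choose $n-m$ of these values, and define $E_j$ by the vanishing of the corresponding coordinates. By Lemma~\ref{lem:zeros}, every $\tau$-tuple can be rotated so that its $j$-th vector lies in $E_j$. If $n>2m-1$, first rotate the $2m-1$ vectors into $\R^{2m-1}$, and use the design just constructed there.

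For parts (2) and (3), put $d=\tau+1$. We claim that $\cC_d$ is null. If $n\le2m-1$, it is a finite union of smooth images of the manifolds $\SO(n)\times V_\bJ$, whose dimension is $\binom n2+dm<dn$. If $n\ge2m$, then $d=2m\le n$, and $\Gamma(\cC_d)=\bigcup_\bJ\Gamma(V_\bJ)$ is null because $dm<\binom{d+1}2$. Its preimage under $\Gamma$ is then null as well.

Consequently, for any finite group $H$, almost every $\omega$ satisfies~\eqref{eq:hidden}. Lemma~\ref{lem:twins} with pattern (c) gives part (2). For part (3), use pattern (a) if $n\ge2m$ and pattern (b) if $n=2m-1$.
\end{proof}

For $m=n-1$, tilting raises the order from $n-1$ to $\binom n2$. In this case the same argument gives the exact answer for each number of views.

\begin{corollary}[Hyperplane slices]\label{cor:hyperplanes}
Let $m=n-1$ and $k\le n-1$. The largest order lifted by a design with $k$ views is $(n-1)+(n-2)+\dots+(n-k)$.
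\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:hyperplanes}]
To attain this order, take $E_i=e_i^\perp$ and apply Lemma~\ref{lem:zeros} to disjoint sets $S_1,\dots,S_k$ with $|S_i|=n-i$. Conversely, any $k$ hyperplanes are preserved by a copy of $\SO(n-k)$. The map $(Q,X)\mapsto QX$ on $\SO(n)\times V_\bJ$ is invariant under the free action $(Q,X)\mapsto(Qg^{-1},gX)$ of this subgroup. Its rank is therefore at most $\binom n2-\binom{n-k}2+d(n-1)$, which is less than $dn$ when $d$ exceeds the stated sum. Then $\cC_d$ is null by Sard's theorem, and Lemma~\ref{lem:twins} applies with pattern (c).
\end{proof}

\subsection{The number of views}

We now turn to the range $n\ge2m-1$, where the threshold does not depend on the ambient dimension.

\begin{thm}[Moment order versus number of views]\label{thm:views}
Let $n\ge2m-1$ and $k\ge1$.
\begin{enumerate}
\item Some coordinate design with $k$ views covers every tuple of $\lfloor(2-2^{1-k})m\rfloor$ vectors.
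\item Let $d\ge2$. Suppose that a design with $k$ views lifts order $d$, or merely that it has no $(d,\infty)$-twins. Then
\begin{align}
    \lambda(\lambda-1)\le d\,(2m-1-d),\qquad\text{where }\lambda=\left\lceil\frac d{2^k-1}\right\rceil.\label{eq:lower}
\end{align}
\item If the design in part (2) is a coordinate design, or if $k=2$, then $d\le(2-2^{1-k})m$.
\end{enumerate}
In particular, the least number of views that can lift order $2m-1$ is $\lceil\log_2(2m)\rceil$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:views}]
\emph{Step 1: the binary design.} Put $s=\lceil m/2^{k-1}\rceil$ and $d=2m-s=\lfloor(2-2^{1-k})m\rfloor$. Then $d\le(2^k-1)s$. Split $[d]$ into consecutive blocks $J_1,\dots,J_k$ of sizes $s,2s,4s,\dots$, truncating once $[d]$ is exhausted. For $A\subset[k]$, write $\|A\|=\sum_{a\in A}|J_a|$. Since $|J_a|\le s+\sum_{b<a}|J_b|$, induction on the number of blocks shows that consecutive values of $\|A\|$ differ by at most $s$.

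For $1\le i\le m-s$, choose $A_i$ with $i\le\|A_i\|\le i+s-1$, and let $A_{d-s+1-i}$ be its complement in $[k]$. This defines $A_i$ for all $i\le 2(m-s)=d-s$. For the last $s$ indices, put $A_i=[k]$. Then $\|A_i\|\ge i$ for all $i\in[d]$, and each $a$ belongs to exactly $(m-s)+s=m$ of the sets. Define
\begin{align}
    E_a=\spn\{e_i:a\in A_i\}.\label{eq:binary}
\end{align}
Given $d$ vectors, rotate them into $\R^d$ and apply Lemma~\ref{lem:zeros} there with $S_i=\bigcup_{a\notin A_i}J_a$, which has at most $d-i$ elements. The vectors indexed by $J_a$ land in $E_a$. This proves part (1).

\emph{Step 2: nearly collinear tuples force intersections.} Now fix a design and an order $d$ as in part (2). By Theorem~\ref{thm:threshold}(3), $d\le2m-1\le n$. Call a partition $\bJ$ \emph{nested} if, for every $r\le\max_a|J_a|$, the slices $E_a$ with $|J_a|\ge r$ contain a common $r$-dimensional subspace.

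Let $\mathcal U$ be the set of $n\times d$ matrices in which, for each $r\le d$, all $r\times r$ minors formed from the first $r$ rows are nonzero. It is open and dense. Put $\Lambda_t=\operatorname{diag}(t,t^2,\dots,t^n)$. We claim that for every compact $K\subset\mathcal U$ there is $t>0$ such that
\begin{align}
    \Lambda_tK\cap\SO(n)V_\bJ=\emptyset\qquad\text{for every non-nested }\bJ.\label{eq:cusp}
\end{align}
Take any $r$ columns of $L\in K$, and split them into the upper $r\times r$ block $L'$ and the lower block $L''$. The corresponding columns of $\Lambda_tL$ span the graph of a linear map on $\R^r=\spn\{e_1,\dots,e_r\}$. The entries of this map are those of $L''(L')^{-1}$ multiplied by $t^{i-l}$, with $i>r\ge l$. So the span tends to $\R^r$ as $t\to0$, uniformly on $K$.

If the claim failed, there would be one non-nested $\bJ$ and sequences $t_\ell\to0$, $L_\ell\in K$ and $Q_\ell\to Q$ in $\SO(n)$ with $Q_\ell\Lambda_{t_\ell}L_\ell\in V_\bJ$. In the limit, $Q\R^{|J_a|}\subset E_a$ for every $a$. Then $\bJ$ is nested, a contradiction.

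\emph{Step 3: some nested partition is regular.} Call $\bJ$ \emph{regular} if the restriction of $\Gamma$ to $V_\bJ$ has surjective differential at some point. Let $H$ be the diagonal group of Lemma~\ref{lem:patterns}(a), and let $H^d$ act on tuples column by column. The intersection of the finitely many $H^d$-translates of $\mathcal U$ is open and dense. It contains a compact $H^d$-invariant set $K$ of positive measure. Choose $t$ as in~\eqref{eq:cusp}. Since $\Lambda_t$ commutes with $H$, the set $\Lambda_tK$ is also $H^d$-invariant.

Suppose that no nested partition is regular. By Sard's theorem, $\Gamma(V_\bJ)$ is null for every nested $\bJ$, and hence so is $\SO(n)V_\bJ$. Together with~\eqref{eq:cusp}, this shows that $\cC_d\cap\Lambda_tK$ is null. Almost every $\omega\in\Lambda_tK$ then satisfies~\eqref{eq:hidden}, and Lemma~\ref{lem:twins} produces $(d,\infty)$-twins. This contradicts our assumption.

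\emph{Step 4: intersections waste dimensions.} Fix a nested regular $\bJ$, and order the views so that the sizes $d_a=|J_a|$ are nondecreasing. The points $X\in V_\bJ$ where the differential is surjective form a nonempty Zariski-open set. At each of them, its kernel has dimension
\begin{align}
    dm-\binom{d+1}2=\frac{d(2m-1-d)}2.\label{eq:kernel}
\end{align}
Such an $X$ has rank $d$, because $Xv=0$ implies $v^\top(X^\top\dot X+\dot X^\top X)v=0$ for all $\dot X$. The kernel contains $\Omega X$ for every skew-symmetric $\Omega$ with $\Omega X\in V_\bJ$.

There is an index $a$ with
\begin{align*}
    d_a-\sum_{b<a}d_b\ge\lambda,
\end{align*}
since otherwise induction gives $d\le(2^k-1)(\lambda-1)<d$. By nestedness, $C=E_a\cap\dots\cap E_k$ has dimension at least $d_a$. Choose $X$ as above such that the columns indexed by $J_a$ have linearly independent orthogonal projections onto $C$. This is another nonempty Zariski-open condition.

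Let $C'\subset C$ consist of the vectors orthogonal to all columns indexed by $J_1\cup\dots\cup J_{a-1}$. Its codimension in $C$ is at most $\sum_{b<a}d_b$. Hence the orthogonal projection $Z$ of the column space of $X$ onto $C'$ has dimension at least $\lambda$.

Let $\Omega$ be skew-symmetric on $Z$ and zero on $Z^\perp$. It kills the columns indexed by $J_b$ for $b<a$, and it maps those indexed by $J_b$ for $b\ge a$ into $C\subset E_b$. Thus $\Omega X\in V_\bJ$. By the definition of $Z$, the equation $\Omega X=0$ forces $\Omega=0$. The kernel therefore has dimension at least $\binom\lambda2$, and~\eqref{eq:kernel} gives~\eqref{eq:lower}.

\emph{Step 5: two views and coordinate designs.} If $k=2$, nestedness gives $\dim(E_1\cap E_2)\ge d_1$ and $d_2\le m$. Since $X$ has rank $d$, we have $d\le\dim(E_1+E_2)\le2m-d_1$. Adding $d\le m+d_1$ yields $d\le3m/2$.

For a coordinate design and a nonempty $A\subset[k]$, let $U_A$ be spanned by the basis vectors that lie in exactly the slices indexed by $A$. Let $Z_A$ be the projection of the column space of $X$ onto $U_A$, and put $r_A=\dim Z_A$. Then $\sum_Ar_A\ge d$. A direct sum $\Omega$ of skew-symmetric maps on the spaces $Z_A$ preserves every slice, and again $\Omega X=0$ forces $\Omega=0$. Hence
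\begin{align*}
    d(2m-1-d)\ge\sum_Ar_A(r_A-1)\ge\frac{d^2}{2^k-1}-d.
\end{align*}
For the last inequality, decrease the integers $r_A$ until their sum is $d$ and apply Cauchy--Schwarz. Rearranging proves part (3).

Finally, let $d=2m-1$; the case $m=1$ is trivial. Inequality~\eqref{eq:lower} forces $\lambda=1$, that is, $2^k\ge2m$. Under this condition, part (1) attains order $2m-1$.
\end{proof}

Below the top order, the theorem determines the number of views within a factor of two.

\begin{corollary}\label{cor:gap}
Let $n\ge2m-1$ and $1\le s<m$. The least number $k$ of views that can lift order $2m-s$ satisfies
\begin{align*}
    \tfrac12\log_2(2m/s)\le k\le\lceil\log_2(2m/s)\rceil.
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bound is Theorem~\ref{thm:views}(1). With $d=2m-s$, inequality~\eqref{eq:lower} gives $\lambda^2\le d(s-1)+\lambda\le ds$. Thus $2^k\ge1+d/\lambda\ge1+\sqrt{d/s}\ge\sqrt{2m/s}$.
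\end{proof}

\subsection{Classification of designs in three dimensions}

Let $(n,m)=(3,2)$. Every design lifts order two by Kam's theorem, and none lifts order four by Theorem~\ref{thm:threshold}. It remains to decide which designs lift order three. Let $\nu_a$ be a unit normal of $E_a$, and let $\alpha_{ab}=\arccos|\langle\nu_a,\nu_b\rangle|\in[0,\pi/2]$ be the angle between two viewing axes.

\begin{thm}[Designs that lift the third moment]\label{thm:3d}
For a design with $(n,m)=(3,2)$, the following are equivalent.
\begin{enumerate}
\item The design lifts order three.
\item Every triple is covered.
\item The set $\Sigma$ contains an orthonormal basis of $\R^3$.
\item $\alpha_{ab}+\alpha_{bc}+\alpha_{ca}\ge\pi$ for some $a,b,c\in[k]$, not necessarily distinct.
\end{enumerate}
If these conditions fail, the design has $(3,\infty)$-twins.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
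By~\eqref{eq:lookup}, (2) implies (1). If (3) fails, none of the triples $(\pm e_1,\pm e_2,\pm e_3)$ is covered. Lemma~\ref{lem:twins} with pattern (a) then gives $(3,\infty)$-twins, so (1) fails. We show that (3) and (4) are equivalent, and then that they imply (2).

\emph{Step 1: the angle criterion.} If some $\alpha_{ab}=\pi/2$, then (3) holds with the basis $\nu_a,\nu_b,\nu_a\times\nu_b$, and (4) holds with $c=b$. Otherwise take any three slices, possibly repeated, and call them $E_1,E_2,E_3$. For nonzero $x\in E_a$, the vector $\nu_b\times x$ is nonzero and spans $E_b\cap x^\perp$. An orthogonal basis with one vector in each of the three slices therefore exists exactly when the map
\begin{align*}
    E_1\to E_1,\qquad x\mapsto\nu_1\times(\nu_3\times(\nu_2\times x)),
\end{align*}
has a real eigenvector. Its trace is $\det(\nu_1,\nu_2,\nu_3)$. Each factor is an orthogonal projection followed by a quarter turn, so its determinant is $\Pi=\langle\nu_1,\nu_2\rangle\langle\nu_2,\nu_3\rangle\langle\nu_3,\nu_1\rangle$.

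Put $S=\sum_{a<b}\cos^2\alpha_{ab}$. The squared trace is the Gram determinant $1-S+2\Pi\ge0$, and the discriminant is $1-S-2\Pi$. So a real eigenvector exists if and only if $1-S-2|\Pi|\ge0$. With $\zeta=(\alpha_{12}+\alpha_{23}+\alpha_{31})/2$, the product-to-sum formulas give
\begin{align*}
    1-S-2|\Pi|=-4\cos\zeta\prod_{a<b}\cos(\zeta-\alpha_{ab}).
\end{align*}
The last three cosines are positive, because all $\alpha_{ab}\in[0,\pi/2)$. The condition is thus $\zeta\ge\pi/2$, and (3) is equivalent to (4).

\emph{Step 2: triples covered by two slices.} Assume (3) and (4), and put $\alpha=\max_{a,b}\alpha_{ab}\ge\pi/3$. It suffices to cover a triple of unit vectors, with Gram matrix $G$. Since $\Sigma=-\Sigma$ and $\det(-I)=-1$, it is enough to find a triple in $\Sigma$ whose Gram matrix equals $G$ after reordering the vectors and changing their signs.

Let $\rho(G)$ be the least distance from one of the vectors to the span of the other two:
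\begin{align*}
    \rho(G)^2=\min_{j}\ \min_{v\in\R^3,\ v_j=1}v^\top Gv.
\end{align*}
The heights of the unit vectors of $E_b$ over $E_a$ fill the interval $[-\sin\alpha_{ab},\sin\alpha_{ab}]$. If $\rho(G)\le\sin\alpha$, choose $a,b$ with $\alpha_{ab}=\alpha$. We can place two of the vectors in $E_a$ and rotate about $\nu_a$ until the third enters $E_b$, so the triple is covered. The same description of the heights gives the converse:
\begin{align}
    \text{a unit triple in $\Sigma$ with two vectors in one slice has }\rho\le\sin\alpha.\label{eq:two}
\end{align}
From now on assume $\rho(G)>\sin\alpha$. Then $\mu=\cos\alpha$ lies in $(0,1/2]$. Also $|G_{ij}|<\mu$ for $i\ne j$, because $\rho(G)^2\le1-G_{ij}^2$.

\emph{Step 3: a closing equation.} Relabel the slices so that $z_a\in E_a$, $a=1,2,3$, form an orthonormal basis, and read indices modulo $3$. Parametrize the unit circle of $E_a$ by angle as $x_a(\theta)$, with $x_a(0)=z_a$. The projection of $x_a(\theta)$ onto $E_{a+1}$ has length $r_a(\theta)\ge\mu$. Hence
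\begin{align*}
    F_a(\theta,\theta'):=\langle x_a(\theta),x_{a+1}(\theta')\rangle=r_a(\theta)\cos(\theta'-\chi_a(\theta))
\end{align*}
with $r_a$ and $\chi_a$ smooth on $\R$. It follows that $\partial_{\theta'}F_a\ne0$ wherever $|F_a|<\mu$. By symmetry, the same holds for $\partial_\theta F_a$. For $|u|<\mu$ define
\begin{align*}
    g_a(\theta,u)=\chi_a(\theta)\pm\arccos\big(u/r_a(\theta)\big),
\end{align*}
choosing the sign and the branch of $\chi_a$ so that $g_a(0,0)=0$. Then $F_a(\theta,g_a(\theta,u))=u$, and neither partial derivative of $g_a$ vanishes anywhere. For $\beta\in(-\mu,\mu)^3$, put
\begin{align*}
    \Delta(\theta,\beta)=g_3\big(g_2(g_1(\theta,\beta_1),\beta_2),\beta_3\big)-\theta.
\end{align*}
We have $\Delta(0,0)=0$, and each $\partial\Delta/\partial\beta_a$ has a constant nonzero sign. A zero $\theta$ of $\Delta(\cdot,\beta)$ gives unit vectors $y_a\in E_a$ with $y_1=x_1(\theta)$ and $\langle y_a,y_{a+1}\rangle=\beta_a$.

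Call $\beta$ \emph{admissible} if it arises from $(G_{12},G_{23},G_{31})$ by reordering the vectors and changing their signs. Equivalently, it has the same absolute values, in any order, and the same product. We need a zero of $\Delta(\cdot,\beta)$ for one admissible $\beta$.

Choose $\theta_*$ with $x_1(\theta_*)\in E_1\cap E_2$. If $\beta$ is admissible and $0\le t\le1$, a unit triple with inner products $t\beta$ has
\begin{align*}
    \rho^2=\rho\big((1-t)I+tG\big)^2\ge(1-t)+t\rho(G)^2>\sin^2\alpha.
\end{align*}
By~\eqref{eq:two}, $\Delta(\theta_*,t\beta)\ne0$, since a zero would put both $y_1$ and $y_2$ in $E_2$. Let $\kappa$ be the sign of $\Delta(\theta_*,0)$. By continuity in $t$, we get $\kappa\Delta(\theta_*,\beta)>0$ for every admissible $\beta$. By the intermediate value theorem, it remains to find an admissible $\beta$ with $\kappa\Delta(0,\beta)\le0$.

\emph{Step 4: choosing the signs.} Choose $\sigma_a=\pm1$ so that $\kappa\Delta$ is decreasing in $\sigma_a\beta_a$. Let $\gamma_1\le\gamma_2\le\gamma_3$ be the absolute values of $G_{12},G_{23},G_{31}$ in increasing order. If $(\sigma_1\gamma_1,\sigma_2\gamma_2,\sigma_3\gamma_3)$ is admissible, it has the required property by monotonicity. Otherwise both
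\begin{align*}
    \beta'=(-\sigma_1\gamma_1,\ \sigma_2\gamma_2,\ \sigma_3\gamma_3)
    \qquad\text{and}\qquad
    \beta''=(\sigma_1\gamma_2,\ -\sigma_2\gamma_1,\ \sigma_3\gamma_3)
\end{align*}
are admissible.

Write $x_2(\theta)=z_2\cos\theta+(pz_1+qz_3)\sin\theta$, where $p^2+q^2=1$. The triple $(z_1,x_2(\theta),z_3)$ has inner products $\beta(\theta)=(p\sin\theta,q\sin\theta,0)$. Consider the interval around $0$ on which $\beta(\theta)\in(-\mu,\mu)^3$. There, continuity and local uniqueness in the implicit function theorem give $g_1(0,p\sin\theta)=\theta$ and $g_2(\theta,q\sin\theta)=0$. Thus $\Delta(0,\beta(\theta))=0$ on this interval.

If $|p|\ge|q|$, then $|p|\ge1/\sqrt2>\mu>\gamma_1$. So the interval contains a $\theta$ with $p\sin\theta=-\sigma_1\gamma_1$, and there $|q\sin\theta|\le\gamma_1\le\gamma_2$. Monotonicity in the last two coordinates gives $\kappa\Delta(0,\beta')\le\kappa\Delta(0,\beta(\theta))=0$. If $|q|>|p|$, choose $q\sin\theta=-\sigma_2\gamma_1$ and use $\beta''$ in the same way. This proves (2).
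\end{proof}

In a single-axis tilt series all slices share a line. Each is described by a tilt angle in $\R/\pi\mathbb Z$, and the gaps between consecutive angles are the missing wedges.

\begin{corollary}[Missing wedges]\label{cor:wedge}
A finite single-axis tilt series in $\R^3$ lifts order three if and only if every gap is at most $\pi/2$. In particular, a tilt pair lifts order three if and only if its two viewing axes are orthogonal.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:wedge}]
Here $\alpha_{ab}$ is the distance on a circle of length $\pi$. If a gap exceeds $\pi/2$, all angles lie in an arc shorter than $\pi/2$, and every sum in condition (4) is less than $\pi$. Otherwise, take any tilt angle $\theta$ and the nearest tilt angles on either side of $\theta+\pi/2$, which may coincide. These cut the circle into arcs of length at most $\pi/2$, so their distances add up to $\pi$.
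\end{proof}

Thus a regularly sampled series over $[-60^\circ,60^\circ]$, with steps of at most $90^\circ$, loses no information at third order despite its missing wedge. Identifiability theorems stated in terms of the full third moment, such as those for generic band-limited functions in~\cite{edidin,spherical}, apply to its joint moments. They recover the $\SO(3)$-orbit, including the handedness that single views cannot detect.

\begin{remark}[On compact support]\label{rem:compact}
For compactly supported $f$, the full moment is real analytic. It is then determined by the joint moment as soon as $\cC_d$ has an interior point. For $d=3$ this holds for any two distinct planes in $\R^3$, by Step~2 of the last proof. Our necessary conditions therefore do not all extend to uniqueness within that class.

They do control its stability. Given $(d,D)$-twins, truncate both to the ball of radius $r$. This changes each moment by $O(r^{-N})$ in the supremum norm, for every $N$. The joint $d$-th moments of the truncations thus differ by $O(r^{-N})$, while their full $d$-th moments stay a fixed distance apart. No H\"older estimate can hold with a fixed exponent and a constant polynomial in $r$. When every tuple is covered, on the other hand,~\eqref{eq:lookup} is an isometry in the supremum norm.
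\end{remark}

\subsection{Constructive recovery from the binary design}

Algorithm~\ref{alg:lift} evaluates the full moment from the joint moment of the design~\eqref{eq:binary}. It carries out Step~1 of the proof of Theorem~\ref{thm:views} and then applies~\eqref{eq:lookup}. If $n>d$, the vectors $u_1,\dots,u_d$ can always be completed to a positively oriented basis, so a sign check is needed only when $n=d$. The rule is linear in the moment. It therefore also applies to heterogeneous populations in which the object is random and independent of $R$.

\begin{algorithm}[t]
\caption{Evaluation of the full moment from $k$ tilted views}\label{alg:lift}
\textbf{Input:} Frequencies $\omega_1,\dots,\omega_d\in\R^n$ with $d=\lfloor(2-2^{1-k})m\rfloor\le n$, the sets $J_a$ and $A_i$ defining~\eqref{eq:binary}, and the joint moment $M^{(d)}_{f,\Sigma}$.\\
\textbf{Output:} $M^{(d)}_f(\omega_1,\dots,\omega_d)$.\\
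\textbf{Procedure:}
\begin{enumerate}
\item Choose a $d$-dimensional subspace $W$ containing the frequencies.
\item For $i=1,\dots,d$, choose a unit vector $u_i\in W$ orthogonal to $u_1,\dots,u_{i-1}$ and to every $\omega_j$ with $j\in\bigcup_{a\notin A_i}J_a$.
\item If $n=d$ and $\det(u_1,\dots,u_d)=-1$, replace $u_d$ by $-u_d$.
\item Set $\xi_j=\sum_{i=1}^d\langle u_i,\omega_j\rangle e_i$, so that $\xi_j\in E_a$ for $j\in J_a$.
\item Return $M^{(d)}_{f,\Sigma}(\xi_1,\dots,\xi_d)$.
\end{enumerate}
\end{algorithm}

\paragraph{Computational cost.}
A QR decomposition provides coordinates on $W$ in $O(nd^2)$ operations. Each $u_i$ then solves a homogeneous linear system in $d$ unknowns. One query takes $O(nd^2+d^4)$ operations and reads a single entry of the joint moment.

\section{Discussion and outlook}

The range $d\le m$ of~\cite{source} can be nearly doubled by logarithmically many tilts. No finite design extends it further in a way that is independent of the ambient dimension. This ceiling is not caused by the flatness of the slices. The proof of Theorem~\ref{thm:threshold}(2)--(3) uses only that $\Sigma$ is a closed, centrally symmetric, finite union of smooth $m$-dimensional submanifolds. It applies equally to Fourier data on finitely many Ewald spheres.

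Two questions remain. First, for $n\ge2m-1$ we have shown that the order $\lfloor(2-2^{1-k})m\rfloor$ is optimal for two views, for $k\ge\log_2(2m)$, and for all coordinate designs. For general designs with an intermediate number of views we have only~\eqref{eq:lower}, which leaves the factor of two in Corollary~\ref{cor:gap}. Theorem~\ref{thm:3d} shows that oblique slices can cover all tuples without containing an orthogonal pair, so a reduction to coordinate designs is not automatic.

Second, our twins are special objects with unbounded support. They exclude guarantees for all objects, and they are compatible with generic recovery in finite-dimensional models such as that of~\cite{provable}. We do not know whether the threshold $\tau(n,m)$ remains sharp for exact recovery within the class of compactly supported objects.

\end{document}
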